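# THE WORST-CASE LOSS OF PROCRUSTES ROTATIONS SATISFYING THE STRONG NECESSARY CONDITION

Claude

*Autonomous unpublished manuscript*

Ten Berge's strong necessary condition for the orthogonal Procrustes problem states that none of the $m$ matrices can be rotated by itself to a better fit. It is shown that, for arbitrary data and $m\ge5$, every solution satisfying this condition has a loss of at most $m-1$ times the minimum. No smaller factor depending only on $m$ is possible. For $m=3$ and $m=4$ the best factor is not determined, but is shown to lie in $[2,\,2.25]$ and $[3,\,3.04]$, respectively. The weak necessary condition admits no finite factor. If no group of matrices can be jointly rotated to a better fit, the loss is at most $1+\pi^2k$ times the minimum, where $k$ is the number of columns. The best factor is then of order $\min(m,k)$.

Key words: generalized Procrustes analysis, least-squares rotation, local optima.

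## What Does a Necessary Condition Guarantee?

Let $A_1,\dots,A_m$ ($m\ge2$) be real $n\times k$ matrices. Write $\langle X,Y\rangle=\operatorname{tr}X'Y$ and $\|X\|^2=\langle X,X\rangle$. A *solution* is a set of orthonormal $k\times k$ matrices $T_1,\dots,T_m$, reflections included. Its *loss* is

$$f=\sum_{i<j}\|A_iT_i-A_jT_j\|^2,$$

and the smallest possible loss will be called $f_{\min}$. For $m=2$, a solution is optimal if and only if $T_1'A_1'A_2T_2$ is symmetric and positive semidefinite (SPSD) [Ten Berge, 1977, Theorem 2]. For general $m$, define

$$S_i=T_i'A_i'\sum_jA_jT_j,\qquad S_{i.}=T_i'A_i'\sum_{j\ne i}A_jT_j .$$

The *weak* necessary condition for optimality is that every $S_i$ is SPSD. The *strong* necessary condition is that every $S_{i.}$ is SPSD. Both go back to Kristof and Wingersky [1971], whose procedure comes to rest at solutions satisfying the weak one. Ten Berge [1977] gave a procedure that comes to rest only at solutions satisfying the strong one. He showed that neither condition is sufficient, and reported empirical evidence that his procedure fits better. This raises the question of how much the strong condition guarantees: how large can $f/f_{\min}$ be when it holds? In combinatorial optimization such a worst-case ratio is called a locality gap [Arya et al., 2004].

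Later work has taken three other directions. Shapiro and Botha [1988] and Won, Zhou and Lange [2021] derived dual bounds and certificates of optimality, to be evaluated for the data at hand. Won, Zhang and Zhou [2021] and Ling [2021a, 2021b] proved that iterative methods yield the optimum when the data consist of a signal and sufficiently small noise. Naor, Regev and Vidick [2014] and Bandeira, Kennedy and Singer [2016] approximated the maximum of $\|\sum A_iT_i\|^2$ within a constant factor by semidefinite programming. None of these results bounds $f/f_{\min}$ for all solutions satisfying the strong condition. The bounds below do so without assumptions on noise, rank, conditioning or starting values.

## A Canonical Form

The symbol $\mathrm E$ denotes the average over $i=1,\dots,m$, and $\operatorname{Var}(Y_i)=\mathrm E\|Y_i-\mathrm EY_i\|^2$. Thus $f=m^2\operatorname{Var}(A_iT_i)$. We write $X\preceq Y$ when $Y-X$ is SPSD.

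The solution under study will be absorbed into the data, so that its rotations are identity matrices. Its loss is called $f_0$. From now on $T_1,\dots,T_m$ is an arbitrary competing solution, with loss $f_1$. The trivial case where all $A_i$ are zero is excluded.

*Theorem 1.* Let the strong condition hold. Write $\mathrm EA_i=QG$, where $Q'Q=I_\rho$ and $G$ is $\rho\times k$ of rank $\rho$. Then

$$A_i=(QP_i+B_i)G,\qquad Q'B_i=0,\qquad \mathrm EP_i=I,\qquad \mathrm EB_i=0, \tag{1}$$

where each $P_i$ is SPSD and

$$B_i'B_i\preceq mP_i-P_i^2. \tag{2}$$

*Proof.* We have $S_{i.}=mA_i'QG-A_i'A_i$. If $QGx=0$, then $0\le x'S_{i.}x=-\|A_ix\|^2$, so $A_ix=0$. Hence $\rho\ge1$ and $A_i=C_iG$ for a unique $C_i$, with $\mathrm EC_i=Q$. Taking $P_i=Q'C_i$ and $B_i=C_i-QP_i$ gives (1), and

$$S_{i.}=G'(mP_i'-P_i'P_i-B_i'B_i)G .$$

Since $G$ has a right inverse, the matrix in parentheses is SPSD. Its symmetry implies that $P_i$ is symmetric. Then (2) follows, and (2) implies that $P_i$ is SPSD. □

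Both losses can be expressed in this form. Define

$$D_i=P_i-I,\qquad X_i=GT_i,\qquad \bar X=\mathrm EX_i,\qquad U_i=X_i-\bar X,$$

$$H=\mathrm ED_iX_i,\qquad W=\mathrm EP_iX_i=\bar X+H,\qquad Y=\mathrm EB_iX_i .$$

The product $X_iX_i'=GG'$ does not depend on $i$. Therefore $\|KX_i\|=\|KG\|$ for any matrix $K$ with $\rho$ columns. Also, since $\mathrm ED_i=0$, every $\rho\times\rho$ matrix $K$ that does not depend on $i$ satisfies

$$\mathrm E\langle D_iX_i,KX_i\rangle=\mathrm E\operatorname{tr}D_iKGG'=0. \tag{3}$$

Put

$$\delta=\mathrm E\|D_iG\|^2,\qquad \beta=\mathrm E\|B_iG\|^2,\qquad \sigma=\operatorname{Var}(B_iX_i),\qquad v=\|G\|^2-\|W\|^2 .$$

Taking $K=I$ in (3) gives $\operatorname{Var}(P_iX_i)=\delta+v$, so that

$$f_0/m^2=\delta+\beta,\qquad f_1/m^2=\delta+v+\sigma. \tag{4}$$

It also gives

$$v=\mathrm E\langle X_i-W,\;P_i(X_i-W)\rangle\ge0. \tag{5}$$

In particular, the solution is optimal when all $B_i$ vanish. In different language, this special case is known from the theory of Gaussian couplings and barycenters [Knott & Smith, 1994; Agueh & Carlier, 2011]. It remains to control the $B_i$, which represent the parts of the data outside the column space of the centroid.

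## A Bound on the Loss

*Theorem 2.* For arbitrary data, every solution satisfying the strong condition has $f\le c_mf_{\min}$, where

$$c_2=1,\qquad c_3=2.25,\qquad c_4=3.04,\qquad c_m=m-1\quad(m\ge5).$$

The proof rests on a lemma in which the right-hand side of (2) is replaced by a linear function of $P_i$.

*Lemma.* Let $a\ge2$, $0\le b\le a/3$ and $c=a+b$, and suppose that $4ab\le c(c-1)$. If the matrices of Theorem 1 satisfy $B_i'B_i\preceq aP_i+bI$ for all $i$, then $f_0\le cf_1$.

*Proof.* Put $\theta=1/c$, $\lambda=b/a$ and $\kappa=1-\lambda$. The assumptions imply

$$\theta\le\tfrac12,\qquad \tfrac23\le\kappa\le1,\qquad 4b^2\theta^2\le(1-\theta)\lambda\le\tfrac13(1-\theta). \tag{6}$$

Define

$$N=\theta\,\mathrm EB_i'B_i,\qquad M=I-N,\qquad Z=\bar X+a\theta H .$$

Averaging the assumed inequality shows that $0\preceq N\preceq I$, and hence $0\preceq M\preceq I$. Write $\|K\|_N^2=\langle K,NK\rangle$, and similarly for $M$, so that $\|K\|^2=\|K\|_M^2+\|K\|_N^2$. Since $\theta\beta=\|G\|_N^2$, (4) yields

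$$\Delta:=\frac{f_1-\theta f_0}{m^2}=(1-\theta)\delta+\|G\|_M^2-\|W\|^2+\sigma. \tag{7}$$

We must show that $\Delta\ge0$.

First we bound $\sigma$ from below. Using $aP_i+bI=cI+aD_i$ and (3),

$$\begin{aligned}
\mathrm E\|B_i(X_i-Z)\|^2&\le \mathrm E\langle X_i-Z,(cI+aD_i)(X_i-Z)\rangle\\
&=c\left(\|G\|^2-2\langle\bar X,Z\rangle+\|Z\|^2\right)-2a\langle H,Z\rangle\\
&=c\left(\|G\|^2-\|Z\|^2\right).
\end{aligned}$$

The left-hand side equals $c\|G\|_N^2-2\mathrm E\langle B_iX_i,B_iZ\rangle+c\|Z\|_N^2$. Therefore

$$2\theta\,\mathrm E\langle B_iX_i,B_iZ\rangle\ge\|Z\|^2+\|Z\|_N^2-\|G\|_M^2. \tag{8}$$

Because $\mathrm EB_i=0$, we also have

$$0\le\mathrm E\|B_iX_i-Y-\kappa\theta B_iZ\|^2=\sigma-2\kappa\theta\,\mathrm E\langle B_iX_i,B_iZ\rangle+\kappa^2\theta\|Z\|_N^2. \tag{9}$$

From (7), (8) and (9),

$$\Delta\ge(1-\theta)\delta+\lambda\|G\|_M^2-\|W\|^2+\kappa\|Z\|^2+\kappa(1-\kappa\theta)\|Z\|_N^2. \tag{10}$$

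Next we separate the first two terms of (10) into means and deviations. Since $M^2\preceq M$,

$$\delta=\|H\|^2+\operatorname{Var}(D_iX_i),\qquad \|G\|_M^2=\mathrm E\|X_i\|_M^2\ge\|\bar X\|_M^2+\mathrm E\|MU_i\|^2. \tag{11}$$

Taking $K=M$ in (3) gives $\langle H,M\bar X\rangle=-\mathrm E\langle D_iX_i-H,MU_i\rangle$. By the Cauchy–Schwarz inequality and (6),

$$\begin{aligned}
(1-\theta)\operatorname{Var}(D_iX_i)+\lambda\,\mathrm E\|MU_i\|^2&\ge2\sqrt{(1-\theta)\lambda}\;|\langle H,M\bar X\rangle|\\
&\ge4b\theta\langle H,M\bar X\rangle.
\end{aligned} \tag{12}$$

Substitute (11) and (12) in (10), and split every squared norm into its $M$ part and its $N$ part. As $W=\bar X+H=Z+b\theta H$, the result is $\Delta\ge\Delta_M+\Delta_N$, where

$$\Delta_M=(1-\theta)\|H\|_M^2+\lambda\|\bar X\|_M^2+4b\theta\langle H,M\bar X\rangle-\|\bar X+H\|_M^2+\kappa\|\bar X+a\theta H\|_M^2,$$

$$\Delta_N=(1-\theta)\|H\|_N^2+\kappa(2-\kappa\theta)\|Z\|_N^2-\|Z+b\theta H\|_N^2 .$$

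In $\Delta_M$, the coefficient of $\|\bar X\|_M^2$ is $\lambda-1+\kappa=0$. The coefficient of $\langle H,M\bar X\rangle$ is $\theta[4b-2c+2(a-b)]=0$. What remains is

$$\Delta_M=\theta^2\,[a(a-b)-c]\,\|H\|_M^2,$$

which is nonnegative because $a(a-b)\ge2(a-b)\ge a+b$.

For $\Delta_N$, note that

$$\|Z+b\theta H\|_N^2\le\tfrac{10}{9}\|Z\|_N^2+10b^2\theta^2\|H\|_N^2 .$$

By (6), $\kappa(2-\kappa\theta)\ge\kappa(2-\kappa/2)\ge10/9$ and $10b^2\theta^2\le1-\theta$. Hence $\Delta_N\ge0$. □

*Proof of Theorem 2.* For $m=2$ the strong condition is sufficient for optimality. For $m\ge3$ and any real $p$, (2) gives

$$B_i'B_i\preceq mP_i-P_i^2+(P_i-pI)^2=(m-2p)P_i+p^2I .$$

Apply the Lemma with $a=m-2p$ and $b=p^2$, taking the competing solution to be optimal.

- For $m\ge5$, take $p=1$. Then $a=m-2$, $b=1$, $c=m-1$, and $4(m-2)\le(m-1)(m-2)$.
- For $m=4$, take $p=0.8$. Then $a=2.4$, $b=0.64$, $c=3.04$, and $4ab=6.144<6.2016=c(c-1)$.
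- For $m=3$, take $p=0.5$. Then $a=2$, $b=0.25$, $c=2.25$, and $4ab=2<2.8125=c(c-1)$.

In each case $a\ge2$ and $b\le a/3$. □

It follows that the strong condition is *sufficient* whenever a perfect fit exists. Theorem 2 also adds a third upper bound to the two that Ten Berge derived for $g=\sum_{i<j}\langle A_iT_i,A_jT_j\rangle$. Since $f+2g$ is constant, any solution satisfying the strong condition, with values $f$ and $g$, yields

$$g_{\max}\le g+\tfrac12\left(1-c_m^{-1}\right)f .$$

## Data for Which the Factor $m-1$ Is Needed

Let $R_1,\dots,R_m$ be orthonormal $k\times k$ matrices with sum zero. For $k=2$ one can take the plane rotations over the angles $2\pi i/m$. For $k=1$ and even $m$ one can take $R_i=(-1)^i$. Consider the data of Table 1, where $t>0$.

**TABLE 1**
Artificial Data for Which Rotation Divides the Loss by $t^2$

| $A_i$ | $T_i$ | $A_iT_i$ |
|:-:|:-:|:-:|
| $\begin{bmatrix}I\\ tR_i\end{bmatrix}$ | $R_i'$ | $\begin{bmatrix}R_i'\\ tI\end{bmatrix}$ |

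Here $f_0=m^2kt^2$ and $f_1=m^2k$, so $f_0\ge t^2f_{\min}$. For the unrotated matrices,

$$S_i=mI,\qquad S_{i.}=(m-1-t^2)I .$$

The weak condition holds for every $t$, so it guarantees no finite factor. The strong condition holds for $t^2\le m-1$. Appending zero columns, and zero rows if desired, extends the example from $k=2$ to any larger $k$. Thus *for $m\ge5$ the factor $m-1$ is the best possible for every $k\ge2$, and also for $k=1$ when $m$ is even.* The example does not depend on ties. For $t^2$ just below $m-1$, each $S_{i.}$ is positive definite, and Ten Berge's procedure cannot move.

For $m=3$ and $m=4$ the example gives the lower bounds 2 and 3. The Lemma does not apply with $p=1$ in these two cases, and whether the factor $m-1$ is valid for them is left open.

The example shows the limits of the condition itself. A suitable start does better, by a standard argument. Let $d_{ij}^2$ be the minimal loss for the pair $A_i,A_j$. Rotating all matrices to $A_j$ gives $f\le m\sum_id_{ij}^2$, so the best choice of $j$ gives $f\le2\sum_{i<j}d_{ij}^2\le2f_{\min}$.

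## Rotating Groups of Matrices

Ten Berge's counterexample to the sufficiency of the strong condition, his Table 2, is repaired by reflecting two matrices together. This suggests further necessary conditions. For an integer $r$ with $1\le r\le m/2$, we say that a solution satisfies the *$r$-group condition* if

$$\Big(\sum_{i\in J}A_iT_i\Big)'\Big(\sum_{i\notin J}A_iT_i\Big)\quad\text{is SPSD} \tag{13}$$

for every set $J$ of at most $r$ indices. By the result for two matrices, (13) means that no common rotation of the matrices in $J$ lowers the loss. The case $r=1$ is the strong condition. If (13) holds for all $J$, we speak of the *split condition*.

*Theorem 3.* For arbitrary data, the $r$-group condition implies $f\le(1+2\pi^2km/r)f_{\min}$. The split condition implies $f\le(1+\pi^2k)f_{\min}$, and it implies $f=f_{\min}$ when $k=1$.

*Proof.* For $k=1$, any competing solution is obtained by reflecting one group, which proves the last claim. In the other cases we use the canonical form. Put $L=1$ under the split condition and $L=(2m/r)^{1/2}$ under the $r$-group condition. Then $kL^2\ge2$, and we must show that $f_0\le(1+\pi^2kL^2)f_1$.

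Let $P_J=m^{-1}\sum_{i\in J}P_i$ and $B_J=m^{-1}\sum_{i\in J}B_i$. The matrix in (13) equals $m^2G'(P_J-P_J^2-B_J'B_J)G$. Hence $B_J'B_J\preceq P_J-P_J^2$ whenever (13) holds. We claim that, for all vectors $x$ and $y$,

$$\mathrm E|y'B_ix|\le L\,\|x\|\,\|y\|. \tag{14}$$

It suffices to consider unit vectors. Under the split condition, let $J$ contain the indices with $y'B_ix>0$. Then $\mathrm E|y'B_ix|=2y'B_Jx\le1$, because $P_J-P_J^2\preceq I/4$. Under the $r$-group condition, partition the indices into at most $m/r+2\le L^2$ sets of size at most $r$, on each of which $y'B_ix$ does not change sign. The corresponding $P_J$ sum to $I$, so

$$\mathrm E|y'B_ix|=\sum_J|y'B_Jx|\le\sum_J(x'P_Jx)^{1/2}\le L .$$

This proves (14).

We now use Gaussian averaging, a device familiar from Grothendieck-type inequalities. Let $x$ and $z$ be independent standard normal vectors of orders $\rho$ and $k$. For any $k\times\rho$ matrix $K$, the expectation of $|z'Kx|$ is $(2/\pi)^{1/2}$ times that of $\|Kx\|$. The latter is at least $(2/\pi)^{1/2}\|K\|$, as is seen by diagonalizing $K'K$ and applying Jensen's inequality to the absolute values of the coordinates of $x$. Take $K=Y'B_i$, and take expectations in (14) with $y=Yz$. Writing $\eta=\|Y\|$ and using $\rho\le k$, we obtain

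$$\mathrm E\|B_i'Y\|\le\gamma\eta,\qquad\text{where }\gamma=\tfrac{\pi}{2}L\sqrt k. \tag{15}$$

Note that $\beta=\eta^2+\sigma$. If $\eta^2\le\sigma$, then (4) and (5) give $f_0\le2f_1$, and we are done. Assume therefore that $\eta^2>\sigma$, so that $\beta<2\eta^2$.

Put $V_i=B_iX_i-Y$ and $\bar T=\mathrm ET_i$. Averaging the identity $B_iG=(Y+V_i)T_i'$ gives $Y\bar T'=-\mathrm EV_iT_i'$, and hence $\|Y\bar T'\|\le\sigma^{1/2}$. Since $B_iU_i=Y+V_i-B_iG\bar T$, the numbers

$$\phi_i=\frac{\langle Y,B_iU_i\rangle}{\eta^2}=1+\frac{\langle Y,V_i\rangle-\langle Y\bar T',B_iG\rangle}{\eta^2}$$

satisfy

$$\mathrm E\phi_i=1,\qquad \mathrm E(\phi_i-1)^2\le\frac{\sigma(\eta+\beta^{1/2})^2}{\eta^4}\le\frac{6\sigma}{\eta^2},\qquad \phi_i\le\frac{\|B_i'Y\|\,\|U_i\|}{\eta^2}. \tag{16}$$

Every real $\phi$ satisfies $\phi(3-\phi)/2\le\max(\phi,0)^{1/2}$. This is clear for $\phi<0$, and for $\phi=q^2$ with $q\ge0$ it reduces to $q(q-1)^2(q+2)\ge0$. Average this inequality over the $\phi_i$, and put $\omega=(\mathrm E\|U_i\|^2)^{1/2}$. By (15), (16) and the Cauchy–Schwarz inequality,

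$$1-\frac{3\sigma}{\eta^2}\le\Big(\frac{\gamma\omega}{\eta}\Big)^{1/2}\le\frac34+\frac{\gamma^2\omega^2}{4\eta^2},$$

where the last step is the inequality of the arithmetic and geometric means. Thus $\eta^2\le\gamma^2\omega^2+12\sigma$.

Finally, $U_i=(P_iX_i-W)-(D_iX_i-H)$ gives $\omega\le(\delta+v)^{1/2}+\delta^{1/2}\le2(\delta+v)^{1/2}$. Therefore

$$f_0/m^2=\delta+\eta^2+\sigma\le(1+4\gamma^2)(\delta+v)+13\sigma .$$

Since $4\gamma^2=\pi^2kL^2>12$, comparison with (4) completes the proof. □

The next theorem shows that the dependence on $m/r$ and the dependence on $k$ are both unavoidable.

*Theorem 4.* In each of the following cases there are data and a solution with $f>0$ having the stated properties.

(a) If $k\ge2$, or if $k=1$ and $m$ is even: the $r$-group condition holds and $f\ge(m/r-1)f_{\min}$.

(b) If $k\ge2^{m-2}$: the split condition holds and $f\ge(m-1)f_{\min}$.

(c) If $m,k\ge3$: the split condition holds and $f\ge l\,f_{\min}$, where $l=\lfloor(\min(m,k)-1)/2\rfloor$.

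*Proof.* As before, zero columns and rows can be appended, so it suffices to give examples with at most $k$ columns. For the data of Table 1 and a set $J$ of size $s$, the matrix in (13) is

$$s(m-s)I-t^2R_J'R_J,\qquad\text{where }R_J=\sum_{i\in J}R_i. \tag{17}$$

(a) Since $R_J'R_J\preceq s^2I$, taking $t^2=m/r-1$ makes (17) SPSD for all $s\le r$.

(b) We use a classical construction of Hurwitz–Radon type. For each $h\ge1$ there is a linear map $R$ from $h$-vectors to square matrices of order $2^{h-1}$ such that $R(u)'R(u)=\|u\|^2I$. It is given by $R(u)=u$ for $h=1$, and a further coordinate $\xi$ is added by

$$R(u,\xi)=\begin{bmatrix}\xi I&R(u)\\-R(u)'&\xi I\end{bmatrix}.$$

Take $h=m-1$ and $R_i=R(u_i)$, where the unit vectors $u_1,\dots,u_m$ are the vertices of a regular simplex centered at the origin. Then $\sum R_i=0$. Since $u_i'u_j=-1/(m-1)$ for $i\ne j$, we have $R_J'R_J=s(m-s)I/(m-1)$. With $t^2=m-1$, the matrix (17) vanishes for every $J$.

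(c) Put $h=2l$. Let $u_i$ be the unit $h$-vector with elements $l^{-1/2}\cos(2\pi ij/m)$ and $l^{-1/2}\sin(2\pi ij/m)$, $j=1,\dots,l$. Because $2l<m$, we have $\sum u_i=0$ and $\sum u_iu_i'=(m/h)I$. Consider the data of Table 2, which have $h+1\le k$ columns.

**TABLE 2**
Artificial Data Satisfying the Split Condition

| $A_i$ | $T_i$ | $A_iT_i$ |
|:-:|:-:|:-:|
| $\begin{bmatrix}I&0\\ \sqrt h\,u_i'&0\end{bmatrix}$ | $\begin{bmatrix}I-u_iu_i'&u_i\\ u_i'&0\end{bmatrix}$ | $\begin{bmatrix}I-u_iu_i'&u_i\\ 0&\sqrt h\end{bmatrix}$ |

Let $J$ have size $s$ and put $u_J=\sum_{i\in J}u_i$. Let $e_i$ be 1 for $i\in J$ and 0 otherwise. For any unit vector $x$,

$$(x'u_J)^2=\Big[\sum_i\Big(e_i-\frac sm\Big)x'u_i\Big]^2\le\frac{s(m-s)}{m}\cdot\frac mh .$$

The matrix in (13) is $s(m-s)I-h\,u_Ju_J'$ bordered by zeros, and is therefore SPSD. Moreover, $f_0=m^2h$, whereas

$$f_1=m^2\left[\operatorname{Var}(u_iu_i')+\operatorname{Var}(u_i)\right]=m^2(2-1/h).$$

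Hence $f_0>(h/2)f_1\ge l\,f_{\min}$. □

## The Hierarchy of Necessary Conditions

Each necessary condition can now be listed with the best factor by which it bounds $f$ relative to $f_{\min}$, the number of rows being unrestricted. Each condition implies those below it.

1. (Split condition) The factor is 1 for $k=1$. In general it lies between $\frac14\min(m,k)$ and $11\min(m,k)$.
2. ($r$-group condition) For each fixed $k\ge2$, the factor is of order $m/r$.
3. (Strong condition) For $k\ge2$, the factor is exactly $m-1$ when $m=2$ or $m\ge5$. It lies in $[2,\,2.25]$ when $m=3$, and in $[3,\,3.04]$ when $m=4$.
4. (Weak condition) For $k\ge2$, there is no finite factor.

When the number of columns is fixed, rotating arbitrary groups thus gives a guarantee that does not depend on $m$. When $m\ge5$ and $k\ge2^{m-2}$, the first three conditions all have the same factor $m-1$, so rotating groups gains nothing in the worst case.
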